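# Limits of Equal-Frequency Sampling for Dominant Subspaces of Polynomial Structured Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what oversampling can achieve in the dominant subspace method of Goyal, Pontes Duff and Benner for single-input single-output polynomial systems. The method samples each nonlinear term at a repeated frequency and reads the order of an interpolant from the ranks of two block matrices. For every structure with at least two terms and every degree $\xi\ge2$, we construct systems of any order $n\ge4$ whose ranks never exceed three, although sufficiently rich data admit no interpolant of order below $n$. For $\xi=2$, this requires equal left and right points. We also give conditions under which the rank criterion is valid. We then find how many distinct frequencies a sample must contain. For two-stage cascades of large order with generic linear part, $\lceil(\xi+1)/m\rceil$ frequencies are necessary and sufficient to obtain, for every nonlinearity of degree $\xi$, the subspaces given by independent frequencies. Here, $m$ is the transcendence degree of the structure. Finally, we exhibit a Landau–Lifshitz–Bloch model for which the method gives zero output for all interpolation points.

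## 1 Introduction

Interpolatory model order reduction replaces a large dynamical system by a reduced-order model (ROM) whose transfer functions match the original ones at chosen frequencies. Good frequencies are hard to predict. A common remedy is to use many of them and to compress the resulting subspaces by a singular value decomposition (SVD). For linear systems this is well founded: under a regularity condition, the rank of the Loewner matrices is the order of an interpolant [11]. For linear *structured* systems, such as second-order and time-delay systems, interpolation is treated in [2] and the rank statement in [4, Thm. 3.5]. Bilinear and quadratic-bilinear systems are studied in [1, 5, 6].

A polynomial term of degree $\xi$ has a transfer function of $\xi+1$ frequencies. Benner and Goyal [3, Thm. 3.1] build projection spaces from all combinations of the interpolation points, and then drop the cross frequencies to simplify the implementation. Goyal, Pontes Duff and Benner [7] adopt this *equal-frequency sampling* for polynomial structured systems. They state in [7, Sec. 5] that if two block matrices have the same rank $\hat r$, then a structured system of order $\hat r$ interpolates the data. Their Algorithm 1 extracts dominant subspaces from these matrices.

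In this paper, we ask what this approach can achieve with unlimited oversampling. As an illustration, consider the stable cubic system

$$
\begin{aligned}
\dot x_j&=-jx_j+u\qquad(1\le j\le n,\ j\ne3),\\
\dot x_3&=-3x_3+\sum_{j=4}^n\Big(2x_1x_2x_j-\big((j-1)x_1-(j-2)x_2\big)x_j^2\Big),\qquad y=x_3 .
\end{aligned}
$$

We shall see that both ranks are at most three, whatever the interpolation points. Yet the sampled function is

$$
\frac1{(s+1)(s+2)(s+3)}\sum_{j=4}^n\frac1{s+j}.
$$

It has $n$ distinct poles, so no system of order below $n$ reproduces it.

Theorem 1 extends this example to every structure and every degree $\xi\ge2$, with equal left and right points when $\xi=2$. Thus the rank statement of [7] is false, and it remains false if $\hat r$ is replaced by any function of $\hat r$. The interpolation theorems of [7] for untruncated projections are not affected. Theorem 2 proves the rank statement for bilinear terms, and for quadratic terms with independent left points, given enough generic points and an invertible compressed pencil.

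Theorems 3 and 4 determine how many cross frequencies are needed. For large two-stage cascades with generic linear part, the answer is $\lceil(\xi+1)/m\rceil$ distinct frequencies per sample, where $m$ is the number of algebraically independent ratios of the structure functions. In this sense, equal-frequency sampling is sufficient exactly when $\xi<m$. Below the threshold, a single system defeats all choices of points, including adaptive ones.

Probing Volterra kernels with several tones is classical [12]. The closest earlier observation that we know is due to Karachalios, Gosea and Antoulas [9]. They find that single-tone data give a rank-deficient least-squares problem for a first-order bilinear system, and they resolve this with two tones. We know of no earlier unbounded gap for the rank criterion, and of no earlier threshold that depends on the structure.

Section 2 fixes the setting and states two algebraic lemmas. Section 3 treats the rank criterion, and Section 4 the number of frequencies. Section 5 discusses parameters and derivative samples, and Section 6 gives a physical example. We use the following notation:

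- $e_j$ is the $j$th unit vector, and $\operatorname{adj}$ is the adjugate.
- $\operatorname{Sym}^k$ is the $k$th symmetric power of a vector space.
- *Generic* coefficients lie outside a proper algebraic subset, and *generic* points lie outside a proper analytic subset.

## 2 Problem Setting and Algebraic Tools

### 2.1 Problem setting

A *structure* is a list of $l\ge2$ linearly independent analytic functions $\kappa_1,\dots,\kappa_l$ on a connected open set $\Omega\subset\mathbb C$ that contains a right half-plane. We consider single-input single-output systems with zero initial conditions,

$$
(\mathcal Lx)(t)=H(x(t),\dots,x(t))+Bu(t),\qquad y(t)=Cx(t). \tag{1}
$$

The linear operator $\mathcal L$ has the symbol $K(s)=\sum_j\kappa_j(s)A_j$ with $\det K\not\equiv0$, and $H$ is a symmetric $\xi$-linear map. For $\xi=1$, the nonlinear term is understood as the bilinear term $u(t)Hx(t)$.

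A *sample* is a tuple $\mathbf s=(s_1,\dots,s_{\xi+1})$ of points at which $K$ is invertible. Put $v(s)=K(s)^{-1}B$ and $w(s)=K(s)^{-\top}C^\top$. Define $v_H$ and $w_H$ by

$$
\begin{aligned}
v_H(\mathbf s)&=K(s_{\xi+1})^{-1}H\big(v(s_1),\dots,v(s_\xi)\big),\\
w_H(\mathbf s)^\top b&=w(s_{\xi+1})^\top H\big(K(s_1)^{-1}b,v(s_2),\dots,v(s_\xi)\big)\quad\text{for all }b.
\end{aligned}\tag{2}
$$

The transfer functions of [7] are $F_L(s)=Cv(s)$ and $F_H(\mathbf s)=Cv_H(\mathbf s)$. For right points $\sigma_i$ and left points $\mu_i$, the matrices of [7, Thm. 1] are

$$
V=\big[v(\sigma_i),\ v_H(\sigma_i,\dots,\sigma_i)\big]_i,\qquad
W=\big[w(\mu_i),\ w_H(\sigma_i,\dots,\sigma_i,\mu_i)\big]_i. \tag{3}
$$

Algorithm 1 of [7] computes the SVDs of

$$
\begin{bmatrix}W^\top A_1V&\cdots&W^\top A_lV\end{bmatrix},\qquad
\begin{bmatrix}W^\top A_1V\\ \vdots\\ W^\top A_lV\end{bmatrix}. \tag{4}
$$

It then projects (1) onto the dominant subspaces of $\mathcal V=\operatorname{range}V$ and $\mathcal W=\operatorname{range}W$. Let

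$$
\mathcal V_0=\{v\in\mathcal V: W^\top A_jv=0\ \forall j\},\qquad
\mathcal W_0=\{w\in\mathcal W: w^\top A_jV=0\ \forall j\}.
$$

The two ranks in (4) are $\dim\mathcal W/\mathcal W_0$ and $\dim\mathcal V/\mathcal V_0$. The form $w^\top K(s)v$ descends to these quotients, and we call it the *compressed pencil*.

### 2.2 Results on the structure functions

Let $R_e$ be the span of all products of $e$ of the functions $\kappa_j$. Let $X\subset\mathbb P^{l-1}$ be the Zariski closure of the image of $(\kappa_1:\dots:\kappa_l)$. Since $\Omega$ is connected, $X$ is irreducible, and $\bigoplus_eR_e$ is its homogeneous coordinate ring.

**Definition 1.** The *transcendence degree* of the structure is

$$
m=\dim X=\operatorname{trdeg}_{\mathbb C}\mathbb C(\kappa_2/\kappa_1,\dots,\kappa_l/\kappa_1)\ge1 .
$$

A set of points is *determining for* $R_e$ if no nonzero element of $R_e$ vanishes on it.

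| Structure | Functions $\kappa_j$ | $m$ |
|---|---|---|
| first-order | $s,\ 1$ | 1 |
| second-order | $s^2,\ s,\ 1$ | 1 |
| fractional order | $s,\ s^{-\gamma}$ | 1 |
| state delay | $s,\ 1,\ e^{-ds}$ | 2 |
| $k$ rationally independent delays | $s,\ 1,\ e^{-d_1s},\dots,e^{-d_ks}$ | $k+1$ |

*Table 1: Transcendence degrees of common structures.*

By the Hilbert–Serre theorem [8, I.7.5],

$$
\dim R_e=O(e^m)\qquad(e\to\infty). \tag{5}
$$

Any $\dim R_e$ generic points are determining for $R_e$. For first-order systems, any $e+1$ distinct points are. Multiplication by powers of $\kappa_1$ shows that a determining set is also determining in all lower degrees.

The first lemma bounds an order from below by a number of poles.

**Lemma 1.** *There are linearly independent real combinations $\alpha,\beta$ of the $\kappa_j$ and a finite set $E\subset\mathbb C$ with the following property. Let $\phi$ be a rational function with $n$ distinct poles in $\mathbb C\setminus E$, and let $k,r\ge1$. If*

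$$
\beta^{-k}\phi(\alpha/\beta)=P/D^k,\qquad 0\ne D\in R_r,\quad P\in R_{k(r-1)},
$$

*then $r\ge n$.*

*Proof.* Choose real linear forms $\alpha,\beta$ whose common zero set on $X$ has dimension at most $m-2$, and is empty if $m=1$. The sections $X_a=X\cap\{\alpha=a\beta\}$ have pure dimension $m-1$. No two of them share a component, and $\beta$ vanishes identically on no component.

The function $\alpha/\beta$ has finitely many critical values on the smooth part of $X\setminus\{\beta=0\}$ [8, III.10.7]. Also, only finitely many $X_a$ have a component in the singular locus of $X$. Collect all these values of $a$ in $E$. For $a\notin E$, the section is generically transversal. By Bézout's theorem [8, I.7.7], the degrees of its components therefore add up to $\delta=\deg X$.

Write $\phi=f/g$ with coprime polynomials. Then $f(\alpha/\beta)D^k=\beta^kg(\alpha/\beta)P$ on $X\setminus\{\beta=0\}$. Hence $D$ vanishes on $X_a$ for every pole $a$. The components of $X\cap\{D=0\}$ have total degree at most $r\delta$, so $n\delta\le r\delta$. ∎

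For first-order and delay systems, one can take $\alpha=s$, $\beta=1$ and $E=\emptyset$. For second-order systems, one can take $\alpha=s^2+s$ and $\beta=1$.

The second lemma says that up to $m$ resolvent vectors may share their variables without hiding any symmetric multilinear form.

**Lemma 2.** *Let $m\ge2$, and fix nonzero vectors $b_i\in\mathbb C^{n_i}$, $i=1,2$. For generic $n_i\times n_i$ matrices $G_i(z)$ of linear forms in $z=(z_0,\dots,z_m)$, the following holds.*

*Let $T$ be a multilinear form with $k_i$ arguments in $\mathbb C^{n_i}$, symmetric in the arguments of each type, where $1\le k_1+k_2\le m$. Insert $\operatorname{adj}(G_i(z))b_i$ into each argument of type $i$. In one argument, $b_i$ may be replaced by any nonzero vector $b$. If the resulting polynomial in $z$ is zero, then $T=0$.*

*Proof.* See Appendix A. ∎

## 3 The Rank Criterion and the Order of Interpolants

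### 3.1 Rank three and full order

The vectors $w_H$ in (3) depend on the nonlinearity only through its gradient at the snapshots $v(\sigma)$. By the classical variational principle for a resolvent, $2x-\lambda x^2$ is stationary at $x=1/\lambda$ and has the value $1/\lambda$ there. A state that enters in this way appears in the data but not in the gradient. We use three further states to generate the frequency-dependent coefficients.

**Theorem 1.** *Fix a structure, a degree $\xi\ge2$ and $n\ge4$. There is a real system (1) of order $n$ with the following properties under the sampling (3), where $\mu_i=\sigma_i$ is required if $\xi=2$.*

*(a) Both ranks in (4) are at most three, for all interpolation points.*

*(b) Let the $\sigma_i$ be determining for $R_{2(\xi+1)n}$. Then both ranks equal three, and the compressed pencil is invertible at all interpolation points. Nevertheless, every real or complex system of the same structure that satisfies*

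$$
\hat F_H(\sigma_i,\dots,\sigma_i)=F_H(\sigma_i,\dots,\sigma_i)\quad\text{for all }i
$$

*has order at least $n$.*

*Proof.* Take $\alpha,\beta,E$ from Lemma 1, and choose $0<a_1<\dots<a_n$ with $-a_j\notin E$. Put

$$
\lambda_j=\alpha+a_j\beta,\qquad K=\operatorname{diag}(\lambda_1,\dots,\lambda_n),
$$

$$
\theta_j=\frac{a_j-a_1}{a_2-a_1},\qquad f_j=\theta_je_1+(1-\theta_j)e_2 .
$$

Then

$$
\frac{\theta_j}{\lambda_1}+\frac{1-\theta_j}{\lambda_2}=\frac{\lambda_j}{\lambda_1\lambda_2}. \tag{6}
$$

*Construction for $\xi\ge3$.* Let $B=\sum_{j\ne3}e_j$, $C=e_3^\top$ and $H(x,\dots,x)=h(x)e_3$, where

$$
h(x)=x_1^{\xi-3}\sum_{j=4}^n\big(2x_1x_2x_j-(f_j^\top x)x_j^2\big). \tag{7}
$$

At $x=v(s)$, we have $x_j=1/\lambda_j$ for $j\ne3$, and (6) gives $f_j^\top x=\lambda_jx_1x_2$. Hence $\partial_jh=0$ there for all $j\ge3$. It follows that

$$
w(\mu)=\frac{e_3}{\lambda_3(\mu)},\qquad
w_H(s,\dots,s,\mu)=\frac{(x_1\partial_1h)\,e_1+(x_2\partial_2h)\,e_2}{\xi\lambda_3(\mu)}\bigg|_{x=v(s)},
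$$

$$
F_H(s,\dots,s)=\frac1{\lambda_1^{\xi-2}\lambda_2\lambda_3}\sum_{j=4}^n\frac1{\lambda_j}. \tag{8}
$$

*Construction for $\xi=2$.* Let $B=\sum_{j\ge3}e_j$, $C=(e_1+e_2)^\top$ and

$$
H(x,x)=x_3^2f_3+\sum_{j=4}^n\big(2x_3x_jf_3-x_j^2f_j\big).
$$

Now $w(s)=e_1/\lambda_1+e_2/\lambda_2$. By (6),

$$
w(s)^\top H(x,x)=\frac1{\lambda_1\lambda_2}\Big(\lambda_3x_3^2+\sum_{j=4}^n\big(2\lambda_3x_3x_j-\lambda_jx_j^2\big)\Big).
$$

At $x=v(s)$, all partial derivatives except $\partial_3$ vanish. Thus

$$
w_H(s,s,s)=F_H(s,s,s)\,e_3,\qquad F_H(s,s,s)=\frac1{\lambda_1\lambda_2}\sum_{j=3}^n\frac1{\lambda_j}. \tag{9}
$$

*Proof of (a).* In both cases, $\mathcal W\subset\operatorname{span}(e_1,e_2,e_3)$, which bounds the first rank. The $A_j$ are diagonal, so $W^\top A_jV$ involves only the first three rows of $V$. This bounds the second rank.

*The ranks in (b).* Let $\Lambda=\det K$. At equal frequencies, the entries of $v,w$ lie in $\Lambda^{-1}R_{n-1}$, and those of $v_H,w_H$ lie in $\Lambda^{-\xi-1}R_{(\xi+1)(n-1)}$. So the values of each of these functions at the $\sigma_i$ span the same space as all its values. For $\xi\ge3$, the points $\mu_i$ only rescale columns. Each entry is a power of $\beta$ times a rational function of $\tau=\alpha/\beta$, and poles below refer to that function. Note that $\theta_4\ne1$.

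Let $\xi\ge3$. At $\tau=-a_4$, the function $x_2\partial_2h$ has a double pole, while $x_1\partial_1h+x_2\partial_2h=\xi h$ has a simple pole. Hence the two entries of $w_H$ are linearly independent, and $\mathcal W=\operatorname{span}(e_1,e_2,e_3)$. In the first three coordinates, the vectors $v$ span $e_1,e_2$ and the vectors $v_H$ span $e_3$.

Let $\xi=2$. The vectors $w$ and $w_H$ span $e_1,e_2,e_3$, and $v$ contributes $e_3$ in the first three coordinates. The vector $v_H$ is supported on the first two coordinates. Its second entry has a double pole at $-a_4$, while the sum of its entries is (9) and has a simple pole. So the vectors $v_H$ span $e_1,e_2$.

In both cases, the ranks are three and the compressed pencil is $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$.

*The order in (b).* The data are not all zero. Suppose that a system of order $1\le r<n$ interpolates them. By Cramer's rule, at equal frequencies,

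$$
F_H=P/\Lambda^{\xi+1},\qquad \hat F_H=\hat P/D^{\xi+1},
$$

where $P\in R_{(\xi+1)(n-1)}$, $\hat P\in R_{(\xi+1)(r-1)}$ and $0\ne D=\det\hat K\in R_r$. The function $PD^{\xi+1}-\hat P\Lambda^{\xi+1}$ lies in $R_{(\xi+1)(n+r-1)}$ and vanishes at all $\sigma_i$. Hence it is zero.

Both (8) and (9) have the form $\beta^{-\xi-1}\phi(\tau)$. Every $-a_j$ is a pole of $\phi$, because the sum of the terms $1/(\tau+a_j)$ is positive at each pole of the prefactor. Lemma 1 gives $r\ge n$, a contradiction. ∎

For first-order, second-order and delay structures, the choices after Lemma 1 make these systems cascades of stable linear blocks. The example in Section 1 is the case $\xi=3$, $\lambda_j=s+j$.

**Remark 1.** The singular values of (4) do not control approximate interpolation either. Take the first-order structure, $\xi=3$, points $0<\sigma_1<\dots<\sigma_k$ and $n=k+3$. Part (a) still holds if the summands in (7) carry arbitrary real weights. Since Cauchy matrices are invertible, the weights can be chosen so that $F_H(\sigma_i,\dots,\sigma_i)=(-1)^i$.

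A real ROM of order $r$ gives $\hat P/D^4$ with $\deg\hat P\le4(r-1)$. If $4r\le k+2$, this function cannot change sign $k-1$ times, so its error is at least $1$ at some $\sigma_i$. Yet all singular values after the third are zero. A small perturbation of $B$ and $C$ makes the linear part minimal, keeps these singular values arbitrarily small, and leaves an error of at least $1/2$.

**Remark 2.** Requiring $V$ and $W$ to have full column rank does not help. Consider the first-order structure with $k$ distinct right points and $k$ distinct left points. Append four diagonal blocks of order $k$ with distinct poles. The first two are unobserved and are driven by $u$ and by $x_4^\xi$, respectively. The last two are undriven. Add the sum of the states of the third block to $y$. Add the sum of the states of the fourth block, multiplied by $x_4^{\xi-1}$, to the equation of one of the original output states. The new rows of $V$ and $W$ contain scaled Cauchy matrices, which give full column rank. Neither (4) nor $F_H$ changes.

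### 3.2 When the criterion is valid

The missing hypothesis is a spanning condition on the left samples. Let $\mathcal R$ be the span of all $v(s)$, and let $\mathcal S$ be the span of all $w(s)$. The linear part of the next result corresponds to [4, Thm. 3.5].

**Theorem 2.** *Let $V$ consist of vectors $v,v_H$ and $W$ of vectors $w,w_H$ at arbitrary samples, with $\mathcal R\subset\mathcal V$ and $\mathcal S\subset\mathcal W$. Assume that both ranks in (4) equal $\hat r$ and that the compressed pencil is invertible at all frequencies used. Assume also that, over the samples used in $W$,*

$$
\operatorname{span}\big\{v(s_2)\cdots v(s_\xi)\otimes w(s_{\xi+1})\big\}=\operatorname{Sym}^{\xi-1}\mathcal R\otimes\mathcal S. \tag{10}
$$

*Then there is a complex system of the same structure and of order $\hat r$ such that $\hat F_L=F_L$ and*

$$
\hat F_H(s_1,\dots,s_\xi,\cdot)=F_H(s_1,\dots,s_\xi,\cdot)
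$$

*for every sample used in $V$.*

*Proof.* Let bars denote classes modulo $\mathcal V_0$ or $\mathcal W_0$. For $v_0\in\mathcal V_0$ and $w_0\in\mathcal W_0$,

$$
Cv_0=w(s)^\top K(s)v_0=0,\qquad w_0^\top B=w_0^\top K(s)v(s)=0 .
$$

So $B$ and $C$ descend to the quotients. Together with the compressed pencil, they form a linear system of order $\hat r$. Its resolvent vectors are $\bar v(s)$ and $\bar w(s)$, and hence $\hat F_L=F_L$.

For a sample used in $W$, (2) gives

$$
0=w_H(\mathbf s)^\top K(s_1)v_0=w(s_{\xi+1})^\top H\big(v_0,v(s_2),\dots,v(s_\xi)\big).
$$

By (10), $w^\top H(v_0,v_2,\dots,v_\xi)=0$ for all $w\in\mathcal S$ and $v_i\in\mathcal R$. Choose a linear right inverse $\iota$ of the quotient map $\mathcal S\to\bar{\mathcal S}$. By symmetry of $H$, the form

$$
(\bar w,\bar v_1,\dots,\bar v_\xi)\mapsto\iota(\bar w)^\top H(v_1,\dots,v_\xi)
$$

is well defined on $\bar{\mathcal S}\times\bar{\mathcal R}^\xi$. Extend it by zero on complementary subspaces to obtain $\hat H$.

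For a sample used in $V$, we have $H(v(s_1),\dots,v(s_\xi))=K(s_{\xi+1})v_H(\mathbf s)$. This vector is annihilated by $w(s)-\iota(\bar w(s))\in\mathcal W_0$ for every $s$, which proves the claim. ∎

Consider the sampling (3) with sufficiently many generic points. Then (10) holds for $\xi=1$, even if $\mu_i=\sigma_i$. It holds for $\xi=2$ if the pairs $(\sigma_i,\mu_i)$ are generic in $\Omega^2$. Thus neither restriction in Theorem 1 can be dropped. For any degree, (10) holds with sufficiently many generic samples whose frequencies are independent.

## 4 The Number of Frequencies per Sample

We now turn from the ranks to the subspaces themselves. A *$\nu$-tone sample* is a sample with at most $\nu$ distinct entries. The columns $v_H$ in (3) use one-tone samples.

The vectors $v_H$ matter when some states are reached only through the nonlinearity. We therefore study *two-stage cascades*,

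$$
K=\begin{bmatrix}K_1&0\\0&K_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&C_2\end{bmatrix},
$$

with blocks of order $n$, where $H$ depends on the first block and takes values in the second. We call $(K_1,B_1,K_2,C_2)$ the *linear part*. The real maps $H$ of this form make up a space $\mathcal H$ with

$$
\dim\mathcal H=n\binom{n+\xi-1}{\xi}\ge\frac{n^{\xi+1}}{\xi!}. \tag{11}
$$

A cascade has a single Volterra kernel. Its transform is $F_H(s_1,\dots,s_\xi,s_1+\dots+s_\xi)$ in symmetric form for $\xi\ge2$, and $F_H(s_1,s_2)$ in regular form for $\xi=1$; see [12].

### 4.1 A lower bound

**Theorem 3.** *Let $\nu m\le\xi$. There is a constant $c$, depending only on the structure and on $\xi$, such that the following holds for two-stage cascades with $n>c$.*

*(a) For every linear part, there is a subspace $\mathcal H_0\subset\mathcal H$ of dimension at least $(1-c/n)\dim\mathcal H$ with this property. For $H\in\mathcal H_0$, the matrix $C$ annihilates every $v(s)$, and every $v_H(\mathbf s)$ at a $\nu$-tone sample. Hence every projection whose right space lies in the span of these vectors has zero output.*

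*(b) For a generic linear part, $F_H\not\equiv0$ for every nonzero $H\in\mathcal H_0$. Unless $\nu=\xi\ge2$, some $H\in\mathcal H_0$ also has a nonzero Volterra kernel.*

*Proof.* (a) The block form gives $Cv(s)=0$. Let $\mathcal H_0$ consist of those $H$ for which $F_H$ vanishes at all $\nu$-tone samples.

Fix a map $\pi:\{1,\dots,\xi+1\}\to\{1,\dots,\nu\}$, and set $s_i=\omega_{\pi(i)}$. Replacing the inverses in $F_H$ by adjugates gives a function of $(\omega_1,\dots,\omega_\nu)$ in

$$
R_{k_1}\otimes\dots\otimes R_{k_\nu},\qquad k_j=|\pi^{-1}(j)|\,(n-1).
$$

This function depends linearly on $H$. By (5), its vanishing imposes $O(n^{\nu m})$ real linear conditions. There are $\nu^{\xi+1}$ maps $\pi$, so $\mathcal H_0$ has codimension $O(n^\xi)$. Comparison with (11) proves (a).

(b) Let $J$ be the lower shift matrix, and put $\tau_j=\kappa_j/\kappa_1$. For $j\ge2$, consider

$$
K_1=\kappa_1I-\kappa_2J,\qquad K_2^\top=\kappa_1I-\kappa_jJ,\qquad B_1=C_2^\top=e_1. \tag{12}
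$$

The nonzero entries of $v$ and $w$ are $\tau_2^i/\kappa_1$ and $\tau_j^i/\kappa_1$, $0\le i<n$. Each family is linearly independent. This property is Zariski open in the linear part, and it makes $H\mapsto F_H$ injective. This proves the first claim, and also the second if $\xi=1$.

Let $m=1$ and $\nu<\xi$. The count in (a), applied to $\xi$ arguments, gives for large $n$ a nonzero real symmetric $\xi$-linear form $h$ on the first block such that $h(v(s_1),\dots,v(s_\xi))=0$ whenever the $s_i$ take at most $\nu$ values. Put $H=h\,e_{n+1}$. Then $H\in\mathcal H_0$. The transform of its kernel is the product of the nonzero functions $h(v(s_1),\dots,v(s_\xi))$ and $w(s_1+\dots+s_\xi)^\top e_{n+1}$.

Let $m\ge2$. Some $\tau_j(s_1+\dots+s_\xi)$ is transcendental over $\mathbb C(\tau_2(s_1),\dots,\tau_2(s_\xi))$. Otherwise, freezing $s_2,\dots,s_\xi$ at generic values would make a common shift of all the $\tau_j$ algebraic over $\mathbb C(\tau_2(s_1))$, and this would give $m\le1$.

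Use this $j$ in (12). Up to a nonzero factor, the transform of the kernel is then a polynomial in $\xi+1$ algebraically independent functions, and its coefficients are the entries of $H$. So the map from $H$ to the kernel is injective for (12), and hence for a generic linear part. ∎

Theorem 3 places no condition on the left space. It therefore also covers the Galerkin variant $W=V$ proposed in [7].

### 4.2 A matching upper bound

**Theorem 4.** *Let $\nu m\ge\xi+1$. Partition the $\xi+1$ positions into at most $\nu$ groups of size at most $m$, and call a sample* grouped *if it is constant on each group. For two-stage cascades with any $n$ and a generic linear part, the following holds for every $H\in\mathcal H$.*

*The vectors $v_H$ at $n$ generic grouped samples span the same space as the vectors $v_H$ at all samples, and the same holds for $w_H$. If $m\ge2$ and $H\ne0$, these spaces are the whole second block and the whole first block, respectively.*

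*Proof.* If the values of an analytic function on a connected domain span a space of dimension at most $n$, then its values at $n$ generic points span that space. So we may work with all grouped samples. If $m=1$, the groups are singletons and there is nothing more to prove.

Let $m\ge2$ and $H\ne0$. If one of the two spans is not the whole block, there is a vector $b\ne0$ for which one of the following identities holds at all grouped samples:

$$
\begin{aligned}
\big(K_2(s_{\xi+1})^{-\top}b\big)^\top H\big(v(s_1),\dots,v(s_\xi)\big)&=0,\\
w(s_{\xi+1})^\top H\big(K_1(s_1)^{-1}b,v(s_2),\dots,v(s_\xi)\big)&=0.
\end{aligned}\tag{13}
$$

Here vectors are identified with their nonzero blocks. Replace the inverses by adjugates. The conditions become polynomial in the linear part, and linear in each of $b$ and $H$. Projections along projective spaces are closed. Hence the linear parts that admit nonzero complex $b$ and $H$ form an algebraic set, and it suffices to find one linear part outside it.

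Choose $m+1$ of the $\kappa_j$, including $\kappa_1$, so that their $m$ ratios to $\kappa_1$ are algebraically independent. Collect them in $z(s)$. With the notation of Lemma 2, put

$$
K_1=G_1(z(s)),\qquad K_2^\top=G_2(z(s)),\qquad B_1=b_1,\qquad C_2^\top=b_2 .
$$

The image of $z$ is Zariski dense in $\mathbb P^m$. So (13) becomes a polynomial identity with an independent copy of $z$ for each group.

Fix the variables of all groups but the first. That group has at most $m$ arguments, and at most one of them contains $b$. By Lemma 2, the identity remains true with arbitrary vectors in these arguments. Fix such vectors and repeat with the next group. After the last group, we obtain $H=0$, a contradiction. ∎

Let $m\ge2$ and $H\ne0$ in Theorem 4, and add $v$ and $w$ at $n$ generic points. Then both ranks in (4) are $2n$, and the algorithm at that order returns the system in other coordinates.

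Theorems 3 and 4 together give the threshold.

**Corollary 1.** *Consider two-stage cascades of sufficiently large order with a generic linear part. The $\nu$-tone samples yield the same spans of $v_H$ and $w_H$ as all samples, for every $H\in\mathcal H$, if and only if*

$$
\nu\ge\Big\lceil\frac{\xi+1}{m}\Big\rceil .
$$

*In particular, equal-frequency sampling has this property if and only if $\xi<m$.*

By Table 1, first-order, second-order and fractional-order systems need all $\xi+1$ frequencies. One state delay halves this number, up to rounding, and makes a single frequency sufficient for bilinear terms only.

## 5 Parametric Systems and Derivative Samples

### 5.1 Parametric systems

Let the $\kappa_j$ be analytic in $(s,p)$ on a connected open set, and let $B,C,H$ and their reduced counterparts be constant. Define $R_e$, $X$ and $m$ using both variables, and assume that some ratio $\kappa_j/\kappa_1$ depends on $s$. As in [7, Thm. 3], all arguments of a sample share one parameter value.

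The proofs of Theorem 1, and of Theorems 3(a) and 4 for $\nu=1$, apply with $(s,p)$ in place of $s$. Choosing an $s$-dependent ratio in both blocks of (12) shows that $H\mapsto F_H$ is still injective for a generic linear part. Hence the threshold for equal-frequency sampling is again $\xi<m$.

The parametric structures in the experiments of [7] can be written with the functions $(s,1,p)$ and $(s,1,p(1-e^{-s}))$. Both have $m=2$, so bilinear terms are below the threshold and cubic terms are not. This concerns the structures only, and does not contradict the errors reported for those benchmarks.

### 5.2 Derivative samples

Theorem 3(a) remains true, with a larger constant, if the right space also contains the partial derivatives of $v$ and $v_H$ up to a fixed order. Indeed, for $e\ge i$, the $i$th derivative of an element of $R_e$ lies in $R_{e-i}U_i$, where $U_i$ is a finite-dimensional space independent of $e$. The vanishing of these derivatives of $F_H$ at all $\nu$-tone samples therefore still imposes only $O(n^{\nu m})$ conditions.

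## 6 An Example from Micromagnetics

The loss of the output also occurs for a physical nonlinearity. Above the Curie temperature, and with unit coefficients, the Landau–Lifshitz–Bloch equation for a magnetization $M\in\mathbb R^3$ reads [10]

$$
\partial_tM=\Delta M+M\times\Delta M-(1+|M|^2)M .
$$

We discretize it on $(0,1)$ with $N\ge2$ interior nodes, using

$$
(\Delta M)_j=\rho\,(M_{j-1}-2M_j+M_{j+1}),\qquad\rho=(N+1)^2.
$$

An actuator $\dot a=-a+u$ sets the boundary values $M_0=ae_1$ and $M_{N+1}=ae_2$. The output is $y=e_3^\top M_1$. This is a first-order system of order $3N+1$ with a quadratic term $H_2$ and a cubic term $H_3$.

**Proposition 1.** *For this system, Algorithm 1 of [7] gives $\hat C=0$ for all interpolation points and all reduced orders. The second Volterra kernel of the system is nonzero.*

*Proof.* The snapshot $v(s)$ has the nodal values $M_j(s)=g_j(s)e_1+g_{N+1-j}(s)e_2$ with scalar functions $g_j$. They satisfy $(\Delta M)_j=(s+1)M_j$. Hence the symmetrized quadratic term at node $j$ is

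$$
H_2\big(v(s_1),v(s_2)\big)_j=\frac{s_2-s_1}{2}\,M_j(s_1)\times M_j(s_2). \tag{14}
$$

It vanishes for $s_1=s_2$. Neither $v(s)$ nor $H_3(v(s),v(s),v(s))$ has an $e_3$-component at any node, and $K(s)^{-1}$ preserves this property. Thus $CV=0$, and so $\hat C=0$.

As $s\to\infty$, we have

$$
g_j(s)=\rho^js^{-j-1}\big(1+O(1/s)\big),\qquad CK(s)^{-1}=s^{-1}\big(C+O(1/s)\big).
$$

At $(s_1,s_2)=(s,2s)$, every nodal value of (14) is $O(s^{-N-2})$. Evaluating the first node gives

$$
F_{H_2}(s,2s,3s)=\frac{\rho^{N+1}}{6}\Big(2^{-N-1}-\frac14\Big)s^{-N-3}+O(s^{-N-4}).
$$

This is not identically zero for $N\ge2$. ∎

The same formula shows that one sample $(s,2s,3s)$ with large $s$ already gives a vector that $C$ does not annihilate.

## 7 Conclusions

We have identified two limits of equal-frequency sampling that no choice of interpolation points removes. The ranks of the block matrices can be three while interpolation needs the full order. This happens from degree two on with equal left and right points, and from degree three on in general. For large cascades with a generic linear part, the sampled subspaces are complete for every nonlinearity exactly when samples may contain $\lceil(\xi+1)/m\rceil$ distinct frequencies. Both results support keeping the cross frequencies of [3], and Theorem 4 shows that cascades need only $n$ generic samples of this kind.

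Our positive results concern exact spans and the leading transfer functions. It remains open how well conditioned the grouped samples are when $m\ge2$, and what the threshold is for kernels that pass through the nonlinearity more than once.

## Appendix A: Proof of Lemma 2

We follow the standard technique of resolving an incidence variety by a Koszul complex; see [13]. Three classical facts are needed.

- A local complete intersection in a smooth variety is Cohen–Macaulay [8, II.8.23]. It is therefore reduced if it is generically reduced.
- The Koszul complex of its equations resolves its structure sheaf [8, III.7.10A].
- For $1\le i\le m$, all cohomology groups of $\mathcal O_{\mathbb P^m}(-i)$ vanish [8, III.5.1].

The choice $b=b_i$ is allowed, so we may assume that one argument is modified. By symmetry, let it be of type 1. Then $k_1\ge1$.

*Step 1: Generic rank strata.* Let $\Pi$ be an $(n_2-1)\times n_2$ matrix with kernel $\mathbb Cb_2$. Put

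$$
S_{ij}=\{z\in\mathbb P^m:\ \operatorname{rank}G_1(z)=n_1-i,\ \ \operatorname{rank}\Pi G_2(z)=n_2-1-j\}.
$$

For fixed $z$, the linear map from the coefficients to $(G_1(z),\Pi G_2(z))$ is onto. The two rank conditions have codimensions $i^2$ and $j(j+1)$ in the respective matrix spaces. By the theorem on fiber dimensions, for generic coefficients each $S_{ij}$ is empty or satisfies

$$
\dim S_{ij}\le m-i^2-j(j+1).
$$

Generically, $\det G_1$ and $\det G_2$ are also irreducible and not proportional. Indeed, irreducibility is an open condition. It is trivial for $n_i=1$, and for $n_i\ge2$ a cyclic bidiagonal matrix has the irreducible determinant $z_0^{n_i}\pm z_1^{n_i-1}z_2$. In particular, $S_{10}$ is open and dense in the irreducible hypersurface $Y=\{\det G_1=0\}$.

*Step 2: A reduced complete intersection.* Let $Z\subset\mathbb P^m\times\mathbb C^{n_1}\times\mathbb C^{n_2}$ be the scheme defined by

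$$
G_1(z)x=0,\qquad\Pi G_2(z)y=0 .
$$

There are $n_1+n_2-1$ equations, so every component has dimension at least $m+1$. The fibers over $S_{ij}$ are vector spaces of dimension $i+j+1$. The part of $Z$ over $S_{ij}$ thus has dimension at most $m+1-i(i-1)-j^2$. Hence $Z$ is a complete intersection, and its components are the closures $Z_0$ and $Z_1$ of the parts over $S_{00}$ and $S_{10}$. On $Z_0$ we have $x=0$.

Over $S_{00}$, the Jacobian of the equations with respect to $(x,y)$ has full row rank. Over $S_{10}$, its left kernel is spanned by $(\ell,0)$, where $\ell^\top G_1(z)=0$. If $x\ne0$, then $\operatorname{adj}G_1(z)$ is a nonzero multiple of $x\ell^\top$. So the derivative of $\det G_1$ in a direction $\dot z$ is a nonzero multiple of $\ell^\top G_1(\dot z)x$. At a smooth point of $Y$, this is nonzero for some $\dot z$, and the full Jacobian has full row rank. Thus $Z$ is generically reduced, and therefore reduced.

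*Step 3: The form vanishes on $Z$.* Let $Q(x,y)=T(x,\dots,x,y,\dots,y)$. Since $k_1\ge1$, the polynomial $Q$ vanishes on $Z_0$.

The vectors $\operatorname{adj}(G_1)b_1$ and $\operatorname{adj}(G_1)b$ are not identically zero, and their entries have degree $n_1-1$. So neither is divisible by $\det G_1$. At a generic point of $Y$, each of them therefore spans $\ker G_1(z)$. At such a point $G_2(z)$ is invertible, so $\operatorname{adj}(G_2)b_2$ spans $\ker\Pi G_2(z)$. The hypothesis on $T$ and multilinearity now show that $Q$ vanishes on a dense subset of $Z_1$. Hence it vanishes on $Z$.

*Step 4: The form is zero.* Let $\mathcal J\subset\mathcal O_{\mathbb P^m}[x,y]$ be the ideal sheaf of $Z$. Let $\mathcal J_k$ be its part of degree $k=k_1+k_2$ in $(x,y)$. Since $Z$ is reduced, $Q$ is a global section of $\mathcal J_k$.

Each equation of $Z$ is linear in $z$ and linear in $(x,y)$. The degree-$k$ part of the Koszul complex is therefore an exact sequence

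$$
0\to\mathcal O(-k)^{\oplus N_k}\to\dots\to\mathcal O(-1)^{\oplus N_1}\to\mathcal J_k\to0
$$

on $\mathbb P^m$, for some integers $N_i\ge0$. Since $k\le m$, all terms to the left of $\mathcal J_k$ have vanishing cohomology. Splitting the sequence into short exact sequences gives $H^0(\mathcal J_k)=0$. Thus $Q=0$, and $T=0$ by polarization. ∎
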